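# Population Size, Crossover Probability, and Premature Convergence of Mutation-Free Genetic Algorithms on Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how large a population must be to prevent premature convergence in the canonical genetic algorithm with proportional selection, uniform random initialization, and no mutation. The fitness is a monotone function of $l$ bits with values in $[1,K]$, $1<K\le2$. For one-point crossover with probability $p_c$, the governing quantity is $\delta=l(1-1/K)/p_c$. With high probability, a population of size $2^{(1+\varepsilon)\delta}$ times a polynomial keeps every one-allele at frequency almost $1/2$ or higher for polynomially many generations. For fixed $K$ and $p_c$ with $\delta\le l$, the exponent $\delta$ in this statement is sharp. Smaller populations can lose alleles irreversibly: for fixed $K$ and $p_c$ and large $l$, there is an increasing rescaling of LeadingOnes on which every population of size up to $\exp(l^{c})$, for an absolute constant $c>0$, converges prematurely with high probability. Uniform crossover solves the same function with a polynomial population if $K(1-p_c)<1$. On another such function, changing only the one-point crossover probability, from $1$ to $1/l$, raises the required population from polynomial to superpolynomial.

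**Index Terms—** Crossover probability, genetic algorithms, hitchhiking, Markov chains, population size, premature convergence, schema.

## I. INTRODUCTION

A genetic algorithm (GA) without mutation cannot recover an allele that it has lost. Leung, Gao, and Xu [1] based their theory of premature convergence on this fact. They proved that the degree of population diversity, which is the number of positions still carrying both alleles, tends to zero. They also computed the probability of losing an allele in one generation. This probability falls with the population size $N$ and does not involve the crossover probability $p_c$. They therefore recommended larger populations and judged the adjustment of $p_c$ to be of no help.

A one-generation formula leaves the main question open. How large must $N$ be for the right alleles to survive a whole run, and how does that size depend on selection and crossover?

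Several partial answers exist. The population-sizing models of [2], [3] rest on approximations that treat building blocks separately. Polynomial populations are known to imitate infinite ones when there is no selection [4], whereas simulating general quadratic dynamical systems is PSPACE-complete [5]. A mutation-free algorithm with tournament selection and uniform crossover solves noisy OneMax with a polynomial population [6]. The lower bound of [7] for the simple GA concerns populations smaller than $l^{1/4}$, and the negative results of [8], [9] concern algorithms driven by mutation. Cerf [10] relates the survival of the best string to a product of selection pressure and the probability of escaping disruption.

We consider monotone fitness functions, for which changing a zero into a one never lowers the fitness. On such functions an infinite population never lets the frequency of a one-allele fall below $1/2$, so the loss of one is purely an effect of finite size. We prove the following.

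1. We give a sufficient population size for every monotone function and every mask-based crossover. For one-point crossover it is exponential in the largest defining length at which Holland's schema theorem [11] can guarantee growth.
2. For fixed parameters this exponent is exact, in the sense that below it the frequency of a one-allele can fall by a constant amount.
3. On a suitably rescaled LeadingOnes function, alleles are lost even by populations of size $\exp(l^c)$.

To our knowledge, the first result is the first whole-run guarantee for the algorithm of [1] on all monotone functions. The third appears to be the first proof that this algorithm needs a superpolynomial population on a function that uniform crossover solves with a polynomial one.

The mechanism behind the negative results is hitchhiking [12], which was observed in GAs by Forrest and Mitchell [13]. That repeated selective sweeps can remove variation almost regardless of population size is Gillespie's idea of genetic draft [14]; see also [15], [16]. In those models the sweeps are supplied by mutation. Here crossover must create them, and we must prove that they start from few individuals even in an enormous population. Our function resembles the Royal Staircase of [17], with a gentle slope on each step.

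Section II describes the model. Section III gives the sufficient population size and its sharpness. Section IV treats irreversible loss, and Section V concludes. All proofs are in the Appendix.

## II. THE CANONICAL GENETIC ALGORITHM AND MONOTONE FUNCTIONS

Individuals are strings in $\{0,1\}^l$, $l\ge2$, and the fitness $f$ takes values in $[1,K]$. We use the canonical genetic algorithm (CGA) of [1] with mutation probability zero.

**CGA**

Step 1) Draw $N$ independent uniform strings.

Step 2) Independently for each of $N$ children, draw two parents independently, with probabilities proportional to fitness.

Step 3) For each child, draw an independent random set of positions, called the mask. Copy these positions from the first parent and the others from the second.

Step 4) Replace the population by the children and return to Step 2).

In *one-point crossover*, each mask $\{1,\dots,c\}$ with $1\le c<l$ has probability
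$$r=p_c/l,\qquad 0<p_c\le 1,$$
and otherwise the first parent is copied. In *uniform crossover*, the mask is uniformly random with probability $p_c$, and otherwise the first parent is copied. In both cases the population Markov chain reaches a homogeneous population with probability one [1, Theorem 3.2].

Let $z_I(t)$ be the fraction of generation $t$ having ones at all positions of a set $I$. A tilde denotes the corresponding fitness-weighted fraction. Under one-point crossover, for an interval $I$, the count $Nz_I(t+1)$ is conditionally binomial with success probability
$$\bar z_I(t)=\bigl(1-r(|I|-1)\bigr)\tilde z_I(t)+r\sum_{I=I'I''}\tilde z_{I'}(t)\,\tilde z_{I''}(t).\tag{1}$$
The sum runs over the divisions of $I$ into nonempty left and right parts.

*Definition 2.1:* Let $0<s\le1$.

a) $f$ is *monotone* if changing a zero into a one never decreases it.

b) $f$ is *$s$-strict* if every such change multiplies it by at least $1+s$.

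c) $f$ is an *$s$-ladder* if $f(x)=\varphi(\mathrm{LO}(x))$, where $\mathrm{LO}(x)$ is the number of leading ones of $x$ and $\varphi(j)\ge(1+s)\varphi(j-1)$ for all $j$.

In cases b) and c), $f$ is monotone and the all-ones string $\mathbf 1$ is its unique optimum.

## III. A POPULATION SIZE THAT PREVENTS PREMATURE CONVERGENCE

We first measure how much of a string selection can hold together against crossover.

*Definition 3.1:* Fix a position $i$ and draw $\tau$ independent masks. For each mask, take whichever of the mask and its complement contains $i$. Let $R$ be the intersection of these $\tau$ sets. For positive integers $d$ and $\tau$, the crossover is *$(d,\tau)$-dispersing at pressure $K$* if
$$K^\tau P\{|R|>d\}\le\tfrac12\quad\text{for every } i.$$

*Theorem 3.1:* Let $f$ be monotone with values in $[1,K]$, and let the crossover be $(d,\tau)$-dispersing at pressure $K$. Let $T\ge1$ be an integer, let $0<\varepsilon\le1/2$, and suppose that
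$$N\ge10^5\,l^3T^3\varepsilon^{-2}K^\tau2^d.\tag{2}$$
Then the following hold with probability at least $1-e^{-l}$.

1. For all $t\le T$ and all sets $I$ with $|I|\le d$,
$$z_I(t)\ge(1-\varepsilon)2^{-|I|}.\tag{3}$$
2. If $f$ is $s$-strict, the frequency of zeros at each position at time $t\le T$ is at most $\varepsilon/l+2(1+s)^{-t}$.

*Remark 3.1:* By (3), the minimum schema containing the population contains $\mathbf 1$ throughout these $T$ generations. No separability or bound on epistasis is assumed. For an infinite population the error terms in the proof vanish, and $z_I(t)\ge2^{-|I|}$ holds for all $I$ and $t$ under every crossover.

For one-point crossover, define
$$\delta=\frac{l\,(1-1/K)}{p_c}.$$
This is the defining length at which the growth factor $K(1-r\delta)$ of the schema theorem equals one.

*Corollary 3.1:* Let $f$ be $s$-strict or an $s$-ladder, with values in $[1,K]$, $1<K\le2$. In each of the following cases, with probability at least $1-3/l$, the CGA converges to the optimum within $O((l/s)\ln N)$ generations.

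1. The crossover is one-point, $\varepsilon>0$, and $N\ge2^{(1+\varepsilon)\delta}(l/s)^C$, where $C$ depends only on $\varepsilon$.
2. The crossover is uniform, $K(1-p_c)<1$, and $N\ge(l/s)^C$, where $C$ depends only on $K$ and $p_c$.

The proof shows that one-point crossover is dispersing with $d\le(1+\varepsilon)\delta+1$ and $K^\tau$ polynomial in $l$. For the guarantee (3), this exponent cannot be lowered.

*Theorem 3.2:* Fix $1<K\le2$, $p_c\ge1-1/K$, and $0<\varepsilon<1$, and use one-point crossover. There is $c>0$ such that the following holds for all large $l$ and every $N$ with
$$l^{10}\le N\le2^{(1-\varepsilon)\delta}.$$
For some monotone $f$ with values in $\{1,K\}$, with probability at least $c$, the frequency of ones at some position falls below $1/2-c$ within $O(l)$ generations.

*Remark 3.2:* In this range, the population needed to guarantee (3) on all monotone functions, with polynomially small $\varepsilon$ and over polynomially long runs, is $2^{(1+o(1))\delta}$. Doubling $p_c$ thus does as much for this guarantee as squaring $N$.

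## IV. PREMATURE CONVERGENCE IN SUPERPOLYNOMIAL POPULATIONS

The decline in Theorem 3.2 need not end in loss. The next theorem concerns loss itself, and a single function serves for all population sizes in its range.

*Theorem 4.1:* Use one-point crossover and let $1<K\le2$. Let $M$ be an integer, larger than an absolute constant, such that
$$\ln(l/p_c)\le M\le\min\{l,\delta\}^{1/131}.$$
There is an $s$-ladder $f$, with $s=(p_c/l)^2$ and values in $[1,K]$, that has the following property. For every $N\le e^M$, with probability $1-O(1/M)$, the CGA loses the one-allele at some position without ever generating the optimum.

*Remark 4.1:* The ladder has gentle steps, with a larger step at the end of each block of positions. When a block is first completed, a few individuals spread through the population and carry their remaining bits with them. Each such sweep merges a polynomially small share of the ancestral lines at positions not yet under selection. After polynomially many sweeps, all $N$ lines have merged. The number of sweeps required is polynomial in $M$, although $N$ may be as large as $e^M$.

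*Corollary 4.1:* The following hold for all large $l$. "Succeeds" means converging to the optimum and "fails" means never generating it, each with probability $1-o(1)$.

1. Fix $1<K\le2$ and $p_c$. There is a ladder with values in $[1,K]$ on which one-point crossover fails for every $N\le\exp(l^{1/132})$. If $K(1-p_c)<1$, uniform crossover succeeds on it for every $N\ge l^C$, where $C=C(K,p_c)$.
2. There is a ladder on which one-point crossover with $p_c=1/l$ fails for every $N\le\exp(l^{1/132})$, while one-point crossover with $p_c=1$ succeeds for every $N\ge l^C$, where $C$ is absolute.

*Remark 4.2:* The formula in [1, Theorem 3.3] is indeed independent of $p_c$. However, it is conditional on the current fitness ratios, whose evolution does depend on $p_c$. Part 2 shows that the inference in [1, Remark 3.4] does not extend to a whole run.

## V. CONCLUSION

For the mutation-free CGA on monotone functions, we have given a population size that protects the one-alleles over polynomially long runs. Under one-point crossover, selection pressure and crossover probability enter its exponent through $\delta$. With fixed parameters and $\delta\le l$, this exponent is exact for keeping allele frequencies from declining. Irreversible loss can occur at superpolynomial sizes, on functions for which a stronger crossover needs only a polynomial population.

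Two questions remain open.

1. For fixed parameters, the worst-case threshold for irreversible loss lies between $\exp(l^{1/132})$ and $2^{(1+o(1))\delta}$. We have not determined it. The lower exponent is not optimized and has only asymptotic meaning.
2. Theorem 4.1 uses a specially chosen scaling of LeadingOnes. We have not proved a superpolynomial lower bound for unscaled LeadingOnes or for a linear function.

## APPENDIX

### 1) Proof of Theorem 3.1

Let $\mu_t$ be the empirical distribution of generation $t$. Let $\nu_t$ be the conditional law of one of its members given the past, so that $\nu_0$ is uniform.

*a) Sampling errors.* A *restriction* of $f$ is obtained by overwriting some arguments of $f$ with constants. Call a function *elementary* if it is the indicator of a schema times at most $T$ restrictions of $f$. There are at most $4^{l(T+1)}$ elementary functions. Put
$$\Gamma=K^\tau2^{d+1},\qquad\gamma=\frac{\varepsilon}{32lT},\qquad\theta=\frac{\gamma}{2\Gamma}.$$
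For a fixed elementary $q$ and a fixed $u$, the Chernoff bound shows that
$$|\mu_u(q)-\nu_u(q)|\le\gamma\nu_u(q)+\theta\max q\tag{4}$$
fails with probability at most $2e^{-\gamma\theta N/3}$. By (2), $\gamma\theta N\ge24lT$. Hence, with probability at least $1-e^{-l}$, (4) holds for all elementary $q$ and all $u\le T$. The rest of the proof is deterministic on this event.

*b) Following one position.* Fix a position $i$ and define
$$(L_uh)(x)=\frac{f(x)}{\mu_u(f)}\,E\,h(x').$$
Here $x'$ agrees with $x$ on the side of a random mask containing $i$, and elsewhere with a mate selected from generation $u$. Then $\nu_{u+1}(h)=\mu_u(L_uh)$, and $L_u$ commutes with multiplication by $x_i$.

We prove, by induction on $t$ and then on $|I|$, that
$$z_{I\cup\{i\}}(t)\ge\tfrac12(1-\varepsilon/l)\,z_I(t)\qquad(i\notin I,\ |I|<d).\tag{5}$$
This implies (3). Let $h_t$ be the indicator of ones on $I$, and put $h_u=L_uh_{u+1}$ for $u<t$. Write
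$$a=\max_{u\le t}\mu_u(h_u),\qquad b=\max_{u\le t}h_u(\mathbf 1).$$

Expanding over masks and mates shows that $h_u$ is a nonnegative combination of monotone elementary functions. The coefficients depend on later generations. This does no harm, because (4) holds for all elementary functions simultaneously. Each term attains its maximum at $\mathbf 1$. So for each of the sequences $q_u=h_u$, $x_ih_u$, and $(1-x_i)h_u$,
$$|\mu_u(q_u)-\nu_u(q_u)|\le\gamma\nu_u(h_u)+\theta b\le2\gamma a+2\theta b.$$
By telescoping, $\mu_t(q_t)$ differs from $\nu_0(q_0)$, and from each $\mu_u(q_u)$, by at most
$$\Xi=2(T+1)(\gamma a+\theta b).$$

*c) The influence of one individual.* We claim that $b\le2\Gamma a$. If $u>t-\tau$, then $h_u(\mathbf 1)\le K^\tau\le\Gamma z_I(t)\le\Gamma a$ by the induction on $|I|$.

Otherwise, expand $h_u=L_u\cdots L_{u+\tau-1}h_{u+\tau}$ over $\tau$ masks and mates. Consider a term with $|R|\le d$. Every starting string with ones on $R$ leads to the same final string as $\mathbf 1$, and its accumulated weight is at least $K^{-\tau}$ times that of $\mathbf 1$. By the induction on time, these starting strings have $\mu_u$-mass at least $2^{-d-1}$. Such terms therefore contribute at most $\Gamma\mu_u(h_u)$ to $h_u(\mathbf 1)$.

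The remaining terms contribute at most $K^\tau P\{|R|>d\}\,b\le b/2$. Thus $b\le\Gamma a+b/2$, which proves the claim.

*d) Conclusion.* The claim gives $\Xi\le8T\gamma a=\varepsilon a/(4l)$. Since $a\le z_I(t)+\Xi$, we obtain $\Xi\le\varepsilon z_I(t)/(2l)$. As $h_0$ is monotone and $\nu_0$ is uniform,
$$\nu_0(x_ih_0)\ge\nu_0((1-x_i)h_0).\tag{6}$$
Hence $z_{I\cup\{i\}}(t)\ge z_I(t)/2-\Xi$, which gives (5).

If $f$ is $s$-strict, the left side of (6) is at least $(1+s)^t$ times the right side. Taking $I=\emptyset$ bounds the frequency of zeros by $\Xi+(1+\Xi)(1+s)^{-t}$. This proves part 2. ∎

### 2) Proof of Corollary 3.1

For one-point crossover, $R$ is an interval. Thus $P\{|R|>d\}\le l(1-rd)^\tau$ for $d<l$, and this probability is zero for $d=l$. Take
$$d=\min\bigl\{l,\lceil(1-K^{-1-\varepsilon})/r\rceil\bigr\},\qquad\tau=\Bigl\lceil\frac{\ln(2l)}{\varepsilon\ln K}\Bigr\rceil.$$
The crossover is then $(d,\tau)$-dispersing, with $d\le(1+\varepsilon)\delta+1$ and $K^\tau\le2(2l)^{1/\varepsilon}$.

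For uniform crossover, $P\{|R|>d\}\le l^d(1-p_c+p_c2^{-d})^\tau$. If $K(1-p_c)<1$, a constant $d$ and $\tau=O(\ln l)$ suffice.

Let $f$ be $s$-strict, and let $Q_t$ be the mean number of zeros per individual. Apply Theorem 3.1 with accuracy $s/(8l)$ and $T=\lceil(2/s)\ln(16l^2/s)\rceil$. It gives $Q_T\le s/(4l)$. Whenever $Q_t\le s/4$, the mean fitness is at least $(1-s/4)f(\mathbf 1)$, so
$$E[Q_{t+1}\mid\text{past}]\le\frac{Q_t}{(1+s)(1-s/4)}\le\frac{Q_t}{1+s/2}.$$
After time $T$, the process therefore exceeds $s/4$ with probability at most $1/l$. It stays in $[1/N,s/4]$ for $\lceil(3/s)\ln N\rceil$ generations with probability at most $1/(4l)$.

Let $f$ be an $s$-ladder. Use accuracy $1/3$ and $T=l\lceil(4/s)\ln(Nl^2)\rceil$. Suppose that the first $i-1$ positions are fixed at one and that position $i$ has frequency of ones at least $1/3$. Its expected frequency of zeros is then divided by at least $1+s/3$ in the next generation. So, unless (3) fails, it is fixed at one within $T/l$ generations, except with probability $l^{-2}$. Sum over $i$.

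In every case, (2) holds when $C$ is large enough. ∎

### 3) Proof of Theorem 3.2

Let $k=\lceil\log_2N\rceil$ and $B=\{1,\dots,k\}$. Let $f=K$ on strings with ones on $B$, and $f=1$ elsewhere. Put
$$\alpha=K(1-r(k-1))\ge1+\varepsilon(K-1).$$
A large constant $\Lambda$ will be chosen below. Until then, constants depend on $K,p_c,\varepsilon$ but not on $\Lambda$, and $l$ is large in terms of $\Lambda$. Define
$$\beta_t=\tfrac12(1+l^{-2})^{t+1},\qquad a_0=0,\qquad\tilde a_t=a_t+\Lambda\alpha^t/N,\qquad a_{t+1}=(1+4/l)\tilde a_t.$$
Then $\tilde a_t\le C\Lambda\alpha^t/N$. Let $t_1$ be the largest $t$ with $\Lambda\alpha^t\le c_0N$, where $c_0$ is small enough that $\sum_{t\le t_1}\tilde a_t\le1$. We have $t_1\le Cl$. Consequently, $\beta_t\le0.6$ and $N\beta_t^k\le C$ for $t\le t_1$.

Let $\kappa$ be the first time at which either

- $z_B(t)>\Lambda\alpha^t/N$, or
- $z_I(t)>\beta_t^{|I|}+a_t$ for some interval $I\subset B$ with $|I|\le k/2$.

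*a) An early stop is unlikely.* We always have $\tilde z_I\le z_I+z_B$. For $t<\kappa$ and $|I|\le k/2$, (1) gives $\bar z_I(t)\le\beta_t^{|I|}+(1+3r)\tilde a_t$. Since $N2^{-k/2}\ge l^5/2$, the Chernoff bound shows that the second kind of stop occurs by time $t_1$ with probability $o(1)$.

Put $u_t=E[z_B(t);t<\kappa]$. Let $w_t\ge0$ be the least number such that $E[z_I(t);t<\kappa]\le\beta_t^{|I|}+w_t$ for all intervals $I\subset B$. Let $v_t$ be the expectation, on $\{t<\kappa\}$, of the last term of (1) for $I=B$.

In each product in (1), bound the shorter part pathwise and the longer part in expectation. This gives
$$w_{t+1}\le(1+3r)(w_t+u_t)+3r\tilde a_t,\qquad u_{t+1}\le\alpha u_t+v_t,$$
$$v_t\le\beta_t^k+(3r+\tilde a_t)(w_t+u_t)+\tilde a_t\beta_t^{k/2}.$$
Set $V_t=1+\sum_{j<t}Nv_j\alpha^{-j-1}$. Since $w_0=0$ and $u_0\le1/N$, the first line gives $w_t+u_t\le CV_t\alpha^t/N$. The second line then gives
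$$V_{t+1}\le\bigl(1+C(r+\tilde a_t)\bigr)V_t+C\alpha^{-t}+l^{-2}.$$
Hence $V_{t_1}\le C_1$. By optional stopping, $Nz_B(t)\alpha^{-t}$ has expectation at most $V_{t_1}$ at time $\kappa\wedge t_1$. Therefore $P\{\kappa\le t_1\}\le C_1/\Lambda+o(1)$.

*b) One family becomes large.* With probability at least $1/3$, some initial individual has fitness $K$. Choose one, and let $X_t$ count its descendants through first parents and births that copy positions $1,\dots,k+1$ uncut. Put $X_t=0$ if there is no such individual.

Given the past, $X_{t+1}$ is binomial with mean $X_tK(1-rk)/\mu_t(f)$. Let $G_t$ be the product of the first $t$ of these growth factors. Up to time $\kappa\wedge t_1$ we have $G_t\ge c\alpha^t$. The stopped martingale $X_t/G_t$ thus has mean at least $1/3$ and second moment at most $1+C\sum_t\alpha^{-t}$. By the Paley–Zygmund inequality, it ends above $1/6$ with probability at least some $c_1>0$.

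Choose $\Lambda=3C_1/c_1$. With probability at least $c_1/2$, we then have $X_{t_1}\ge c_2N$ for a constant $c_2>0$.

The initial bits at position $k+1$ are independent of the genealogy. With conditional probability at least $1/4$, the chosen ancestor has a zero there and at most half of the individuals descended at that position from other ancestors have a one. The frequency of ones is then at most $(1-c_2)/2$. ∎

### 4) Proof of Theorem 4.1

All implied constants are absolute, and $o(1)$ refers to $M\to\infty$.

#### a) The function

Set
$$k=M^3,\quad m=M^{35},\quad n=mk,\quad g=rM^{95},\quad s=r^2,\quad\chi=rn,\quad\eta=4ks.$$
Let $\varphi(0)=1$. Let $\varphi(i)/\varphi(i-1)$ equal $1+g$ for $i=k,2k,\dots,mk$, and $1+s$ otherwise. Then $\ln\varphi(l)\le mg+ls\le rM^{131}\le\ln K$, so $f$ has values in $[1,K]$.

We also use the following quantities, rounded up to integers:
$$T=\frac{4M}g,\quad U=\frac{M^5}g,\quad H=T+U,\quad A=\frac{M^7}g,\quad H_0=\frac{M^{27}}g,\quad t_{\max}=e^{3M}.$$
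Note that $g\le M^{-36}$, $\eta\le\chi$, $\chi H=O(M^{-52})$, and $H_0\le e^M$.

*Block $j$* consists of positions $(j-1)k+1,\dots,jk$. A *$j$-carrier* is an individual with $\mathrm{LO}\ge jk$. Let $\sigma_j$ be the first time at which there are at least $A$ $j$-carriers, and let $\zeta$ be the first time at which an $m$-carrier exists.

The optimum can be generated only if $\zeta<\infty$ and no one-allele has been lost by time $\zeta$. Call this event $\mathcal S$. We must show that $P(\mathcal S)=O(1/M)$. Replacing $f$ by $\varphi(\min\{\mathrm{LO},n\})$ does not change the process up to time $\zeta$, and we make this replacement from now on.

Suppose that the first $i-1$ positions are fixed at one, where $i\le n$, and let $X$ be the number of ones at position $i$. Its next value stochastically dominates $\mathrm{Bin}(N,X/N)$. Thus $X^2$ has drift at least $1/2$ while $0<X<N$, and the position is fixed within expected time $2N^2$. It follows that
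$$P\{t_{\max}<\zeta<\infty\}\le2ne^{-M}.\tag{7}$$

A birth is *plain* if it has no cut between two of the first $n$ positions. The *family* of an individual consists of its descendants through first parents and plain births.

#### b) Two estimates for families

*Lemma A.1:* Let $X_{t+1}$ be conditionally binomial with $N$ trials.

1. Suppose that its mean is at least $a_tX_t$, where $a_t>0$ is known at time $t$, and that $G_t=a_0\cdots a_{t-1}\ge1/2$. Then $X_t\ge G_tX_0/2$ for all $t\le H$, except with probability $\exp(-X_0/(16H))$.
2. Suppose that $X_0=1$, that the mean is at most $(1+2g)X_t$, and that $gN\ge24$. Then $P\{X_T>0\}=O(g)$.

If the hypotheses hold only before a stopping time, the bounds apply to events occurring up to that time.

*Proof:* For part 1, let $\theta_t=(3H+t)/(16H^2)$. A binomial variable $X$ satisfies $Ee^{-uX}\le\exp(-(u-u^2/2)EX)$ for $u\ge0$. Since $\theta_t\le\theta_{t+1}-\theta_{t+1}^2$, the process $\exp(-\theta_tX_t/G_t)$ is a supermartingale. Apply the maximal inequality.

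For part 2, stop when $X_t\ge1/g$. Before then the success probability is at most $1/12$, so $Ee^{-uX}\ge\exp(-(u-u^2/4)EX)$ for $0\le u\le1$. The numbers $\theta_t=16g+8/(T-t+16)$ satisfy $\theta_t\ge(1+2g)(\theta_{t+1}-\theta_{t+1}^2/4)$. Hence $1-e^{-\theta_tX_t}$ is a supermartingale. It starts at $O(g)$. It is at least $1-e^{-1/2}$ if the process is stopped or survives to time $T$. ∎

#### c) The next block has no long runs

*Lemma A.2:* Let $N\ge4A$ and $1\le j<m$. Except with probability $O(M^{-100})$, no individual has $10M$ consecutive ones in block $j+1$ up to time $\sigma_j\wedge t_{\max}$.

*Proof:* Let $C_t$ be the number of $j$-carriers. If $C_t<A$, a child is a $j$-carrier with probability at least
$$\frac{(1-\chi)(1+g)C_t}{N+gC_t}\ge\frac{C_t}N.$$
Comparison with $\mathrm{Bin}(N,C_t/N)$, whose tail beyond $3A$ is exponentially small, shows that $\min\{C_t,3A\}^2$ has drift at least $C_t/2$. Hence $E\sum_{t<\sigma_j}C_t\le18A^2$.

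Compare with the CGA for $\varphi(\min\{\mathrm{LO},jk\})$. In that process block $j+1$ is neutral, so it is uniformly distributed in each individual. A run of $10M$ ones appears by time $t_{\max}$ with probability at most $N(t_{\max}+1)k2^{-10M}\le e^{-2M}$.

Until such a run appears, the two selection laws differ in total variation by at most $2\eta C_t/N$. There are $2N$ parent choices per generation. The processes can therefore be coupled up to $\sigma_j$, or the first such run, with failure probability at most $72\eta A^2=O(M^{-173})$. ∎

#### d) Carriers do not appear suddenly

Put $\epsilon=M^{-4}$. Let $\mathcal E$ be the event that, for all intervals $I\subset\{1,\dots,n\}$ and all $t<t'\le2t_{\max}$,
$$\Bigl|\sum_{v=t}^{t'-1}\bigl(z_I(v+1)-\bar z_I(v)\bigr)\Bigr|\le\frac\epsilon H\sum_{v=t}^{t'-1}\bar z_I(v)+\frac{20M^{10}}{gN}.\tag{8}$$
A binomial variable satisfies $Ee^{\pm u(X-EX)}\le e^{u^2EX}$ for $0\le u\le1$. With $u=\epsilon/H$, this shows that each inequality (8) fails with probability at most $2e^{-10M}$. Thus $P(\mathcal E)\ge1-e^{-M}$.

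In parts d) and e), assume that $N\ge M^{25}/g$. Fix $1\le j<m$, let $B$ be block $j$, and write $\sigma=\sigma_j$.

A generation is *regular* if all its members are $(j-1)$-carriers and none is a $(j+1)$-carrier. Consider a set of strings with frequency $y$, whose $j$-carriers have frequency $y'$. In a regular generation,
$$(1+\eta)^{-1}\frac{y+gy'}{1+gz_B}\le\tilde y\le(1+\eta)\frac{y+gy'}{1+gz_B}.\tag{9}$$

Stage $j$ is *ready* if

- $U\le\sigma\le t_{\max}$ and generations $\sigma-U,\dots,\sigma$ are regular;
- generation $\sigma$ has no run of $10M$ ones in block $j+1$; and
- (8) holds up to time $\sigma$.

Put $e_0=M^{13}/(gN)$ and $e_t=(2(1+g)^t-1)e_0$. Then $e_T\ge1$.

*Lemma A.3:* Suppose that stage $j$ is ready. There are numbers $p_I\in[0,2]$, indexed by the nonempty intervals $I\subset B$ and known at time $\sigma$, such that
$$p_B\le e_0,\qquad r\sum_{I=I'I''}p_{I'}p_{I''}\le\frac{2k}Up_I.\tag{10}$$
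Moreover, as long as the generations remain regular and (8) holds,
$$z_I(\sigma+t)\le2p_I+e_t.\tag{11}$$

*Proof:* Let $t_*=\sigma-U$, and define
$$P_I(t_*)=z_I(t_*),\qquad P_I(t+1)=P_I(t)+r\sum_{I=I'I''}P_{I'}(t)P_{I''}(t).$$
Since $\chi H=o(1)$, we have $P_I\le2$ up to time $\sigma+T$.

By induction on $|I|$, $P_I(t_*+u)$ is a nonnegative combination of the binomial coefficients $\binom ui$ with $i<|I|$. Indeed, products of binomial coefficients in $u$ are nonnegative combinations of such coefficients, and summation over $u$ raises the index by one. Consequently,
$$P_I(t+1)-P_I(t)\le(2k/U)P_I(t)\qquad(t\ge\sigma-1).\tag{12}$$

We compare $z_I$ with $P_I$ on $[t_*,\sigma+T]$. Write
$$S_I(t)=z_I(t_*)+r\sum_{v=t_*}^{t-1}\sum_{I=I'I''}z_{I'}(v)z_{I''}(v),\qquad b_t=\frac{20M^{10}}{gN}+g\sum_{v=t_*}^{t-1}z_B(v).$$
By (9), $|\tilde z_I-z_I|\le\eta z_I+(1+\eta)gz_B$. Sum (1) over time and use (8), together with $\chi H=o(\epsilon)$. This gives
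$$|z_I(t)-S_I(t)|\le(1+o(1))\epsilon\max_{t_*\le v\le t}z_I(v)+o(\epsilon)S_I(t)+(1+o(\epsilon))b_t.$$
Both $S_I$ and $b$ are nondecreasing, so
$$|z_I(t)-S_I(t)|\le2\epsilon S_I(t)+(1+2\epsilon)b_t.$$
It follows by induction on $|I|$ that
$$|z_I(t)-P_I(t)|\le\bigl((1+3\epsilon)^{2|I|-1}-1\bigr)P_I(t)+(1+3\epsilon)b_t.\tag{13}$$
To check the induction step, note that (13) is trivial if $b_t\ge2$. Otherwise, the hypothesis for shorter intervals gives
$$|S_I(t)-P_I(t)|\le\bigl((1+3\epsilon)^{2|I|-2}-1\bigr)P_I(t)+O(\chi H)b_t,$$
which suffices. The coefficient of $P_I$ in (13) is $o(1)$, because $k\epsilon=1/M$.

Before time $\sigma$ we have $z_B<A/N$, so $b_\sigma=O(e_0/M)$. By (13), $P_B(\sigma-1)=O(e_0/M)$. Set $p_I=P_I(\sigma+T)$. Since $kT/U=o(1)$, (12) gives $p_B=O(e_0/M)$ and proves (10).

Finally, (13) gives $b_{t+1}\le b_t+g(2p_B+(1+3\epsilon)b_t)$. As $\epsilon gT=o(1)$, we obtain $b_{\sigma+t}=O((1+g)^te_0/M)$ for $t\le T$. This proves (11) for $t\le T$. For larger $t$ it holds because $e_t\ge1$. ∎

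#### e) One sweep

Stage $j$ is *good* if some individual of generation $\sigma$ has a family forming a fraction at least $M^{-16}$ of every generation from $\sigma+T$ to $\sigma+2T$.

*Lemma A.4:* Condition on the history up to $\sigma$, and suppose that stage $j$ is ready. Outside an event of probability $O(M^{-39})$, either $\mathcal E$ fails or both of the following hold.

1. No $(j+1)$-carrier appears from time $\sigma$ to time $\sigma+H$.
2. All individuals are $j$-carriers at time $\sigma+T$.

Outside an event of probability $O(1/M)$, either $\mathcal E$ fails or the stage is good.

*Proof:* Measure time from $\sigma$, and put $D_t=\prod_{0\le v<t}(1+gz_B(v))$. Choose $A$ of the $j$-carriers at time zero, and let $X_t$ be the total size of their families. In a regular generation its expected growth factor is at least
$$\frac{(1-\chi)(1+g)}{(1+\eta)(1+gz_B)}.$$
By Lemma A.1, except with probability $e^{-M}$,
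$$D_t\ge D_t\frac{X_t}N\ge\frac{A(1+g)^t}{4N}\tag{14}$$
for $t\le H$, provided the preceding generations are regular.

*Runs in the next block.* For $J\ge0$, let $y_I^J$ be the frequency of strings that have ones on $I$ and a run of at least $10MJ$ ones in block $j+1$. Here $I$ is a terminal interval of $B$, possibly empty.

Let $\kappa$ be the first time at which (8) or (14) fails, or at which $y_\emptyset^J>e^{-J}$ for some $1\le J\le2M$. Generations before $\kappa$ are regular, since $e^{-2M}<1/N$ and $20M^2\le k$.

Classifying births by the location of the cut gives
$$E[y_I^J(t+1)\mid\text{past}]\le\tilde y_I^J+r\sum_{I=I'I''}\tilde z_{I'}\tilde y_{I''}^J+\chi\sum_{a+b=J-1}\tilde y_I^a\,\tilde y_\emptyset^b.\tag{15}$$
In the middle sum, $I'$ is nonempty but $I''$ may now be empty. The last sum, over $a,b\ge0$, accounts for cuts inside block $j+1$. It is absent when $J=0$.

Put $p_\emptyset=1$ and $Y_I(t)=p_I+e_t$. By (10), $Y_I(t)+gY_B(t)\le Y_I(t+1)$. Before $\kappa$, (11) gives $\tilde z_{I'}\le\min\{1,3Y_{I'}(t)\}$. Hence
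$$r\sum_{I=I'I''}\tilde z_{I'}Y_{I''}(t+1)\le c_tY_I(t+1).$$
For $t<T$ we may take $c_t=6k/U+O(\chi)$, by (10). For $t\ge T$ we may take $c_t=O(\chi)$, because $e_t\ge1$. In particular, $\prod_{t<H}(1+\eta)(1+c_t)\le2$.

Define
$$\gamma_J(t)=\max_I\frac{E[D_ty_I^J(t);\,t<\kappa]}{Y_I(t)}.$$
Then $\gamma_0(0)\le2$, and $\gamma_J(0)=0$ for $J\ge1$. By (9) and (15),
$$\gamma_J(t+1)\le(1+\eta)\Bigl[(1+c_t)\gamma_J(t)+2\chi\sum_{a+b=J-1}\gamma_a(t)e^{-b}\Bigr].$$
Induction on $J$ now gives, for $t\le H$ and $1\le J\le2M$,
$$\gamma_0(t)\le4,\qquad\gamma_J(t)=O(\chi HJe^{-J})\le e^{-J}.\tag{16}$$

Before $\kappa$, (14) and $D_t\ge1$ give $Y_\emptyset(t)/D_t\le9M^6$. By (15), the drift of $y_\emptyset^J$ is at most $2gy_\emptyset^J+O(\chi Je^{-J})$. Summing this drift and using (16), we obtain
$$E\,y_\emptyset^J(\kappa\wedge H)=O(M^{11}\chi HJe^{-J}).$$
By Markov's inequality, the bounds on $y_\emptyset^J$ cause a stop by time $H$ with total probability $O(M^{13}\chi H)=O(M^{-39})$. This proves assertion 1.

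*Completion of the sweep.* A child fails to be a $j$-carrier with probability at most $(1+\chi)(1-\tilde z_B)$. By (9),
$$E[D_T(1-z_B(T));\,T<\kappa]\le2.$$
Now $(1+g)^T\ge e^{3M}$. So (14) shows that the event $\{T<\kappa,\ 1-z_B(T)\ge1/N\}$ has probability at most $e^{-M}$. This proves assertion 2.

*A large family.* Work on $\{\kappa>H\}$. By (16) and Markov's inequality, $D_T\le M(1+g)^Te_0$ except with probability $O(1/M)$. Then (14) gives $X_T/N\ge M^{-7}/4$.

By part 2 of Lemma A.1, the expected number of the $A$ families alive at time $T$ is $O(M^7)$. Except with probability $O(1/M)$, at most $M^8$ are alive. One of them therefore has frequency at least $M^{-15}/4$. Since $N\ge M^{25}/g$, part 1 of Lemma A.1 keeps its frequency above $M^{-16}$ for $T$ more generations, except with probability $e^{-M}$. ∎

#### f) The initial period

We claim that no 1-carrier appears by time $H_0$, except with probability $O(M^{-28})$. This holds for every $N\le e^M$.

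Let $y^J$ be the frequency of strings with a run of $10MJ$ ones in block 1. Initially $y^1=0$, except with probability $e^{-M}$. As long as $y^J\le e^{-J}$ for all $1\le J\le2M$, there is no 1-carrier, and
$$E[y^J(t+1)\mid\text{past}]\le(1+\eta)y^J(t)+O(\chi Je^{-J}).$$
By optional stopping, one of these bounds fails by time $H_0$ with probability $O(M^2\chi H_0)=O(M^{-28})$. This proves the claim.

#### g) Loss of alleles

Call the positions $n+M^{94}+a$, for $1\le a\le M$, the *markers*. They exist because $M^{131}\le l$. Complementing any marker throughout the run preserves the law of the process and does not change $\zeta$. So the probability that $\zeta<\infty$ and all markers are fixed at one at time $\zeta$ is at most $2^{-M}$.

It remains to prove the following: except with probability $O(1/M)$, either $\zeta=\infty$ or all markers are fixed before time $\zeta$.

*Case 1: $N<M^{25}/g$.* While there is no 1-carrier, fitness values differ by a factor at most $1+\eta$. If $q$ is the frequency of ones at a marker, the expectation of $q(1-q)$ is then multiplied in each generation by at most
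$$(1-1/N)(1+\eta)^2\le1-1/(2N).$$
We have $H_0\ge M^2N$, and a marker that is not fixed has $q(1-q)\ge1/(2N)$. By part f), all markers are fixed at time $H_0<\zeta$, except with probability $O(M^{-28})$.

*Case 2: $N\ge M^{25}/g$.* Discard the exceptional events of (7), of part f), of Lemma A.2, and of assertions 1 and 2 of Lemma A.4, together with the complement of $\mathcal E$. Their total probability, over all stages, is $O(M^{-4})$. Suppose that $\zeta<\infty$.

By (7) and Lemma A.2, $\sigma_j\le t_{\max}$ for all $j<m$. Stage 1 is ready by part f). If stage $j$ is ready, Lemmas A.2 and A.4 give $\sigma_{j+1}>\sigma_j+T+U$, and everyone is a $j$-carrier from time $\sigma_j+T$ onward. Hence stage $j+1$ is ready whenever $j+1<m$.

The time intervals $[\sigma_j,\sigma_j+2T]$, $j<m$, are thus disjoint and end before $\zeta$. By Lemma A.4 and Markov's inequality, at least $m/3$ stages are good, except with probability $O(1/M)$.

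Let $\mathcal G$ record the initial bits at the first $n$ positions, all first parents, which births are plain, and the cuts and second parents of the other births. It determines all fitness values, the times $\sigma_j$, and the good stages.

Given $\mathcal G$, trace the ancestry of a marker $i$ backward. At a birth that is not plain, the line moves to the second parent. At a plain birth it moves to the first parent, except that with probability
$$\rho=\frac{r(i-n)}{1-r(n-1)}=\frac{4+o(1)}T$$
it *switches* to a fresh parent drawn in proportion to fitness. Given $\mathcal G$, these choices are independent for distinct births.

A line that never switches is determined by $\mathcal G$. Selection weights are at most twice their mean. So the expected number of such lines of length $T$ that end by time $2t_{\max}$ and have fewer than $T/2$ plain births is at most
$$2t_{\max}N(16\chi)^{T/2}\le e^{-M}.$$
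We discard the event that one exists.

Now start a line at any individual of generation $\sigma_j+2T$, where stage $j$ is good.

- With probability bounded below by a constant, it switches during its first $T$ steps.
- Its first switch lands in the large family with probability at least $M^{-16}/2$.
- It then reaches the founder of that family with probability at least $(1-\rho)^{2T}$, which is also bounded below by a constant.

Two lines move independently until they meet. They therefore merge during a good stage with probability at least $M^{-33}$, wherever they start.

Hence two lines starting in generation $\sigma_{m-1}+2T$ remain distinct back to time zero with probability at most
$$(1-M^{-33})^{m/3}\le e^{-M^2/3}.$$
There are $M$ markers and at most $e^{2M}$ pairs of individuals. Except with probability $e^{-M}$, every marker is therefore fixed in that generation, which precedes $\zeta$. This proves that $P(\mathcal S)=O(1/M)$. ∎

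### 5) Proof of Corollary 4.1

For part 1, we have $\delta=\Theta(l)$. Apply Theorem 4.1 with $M=\lceil l^{1/132}\rceil$. The resulting ladder has $s=\Theta(l^{-2})$, so part 2 of Corollary 3.1 gives the statement on uniform crossover.

For part 2, let $K=l/(l-1)$. When $p_c=1/l$ we have $\delta=l$, and Theorem 4.1 with the same $M$ gives a ladder with $s=l^{-4}$ on which the CGA fails. When $p_c=1$ we have $\delta=1$, and part 1 of Corollary 3.1 applies to this same ladder. ∎
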